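# Randomized Extremum Seeking with Squared Exponential Kernels: One Gradient's Worth of Measurements in High Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel-based extremum-seeking control saves measurements by exploiting a bound on the reproducing kernel Hilbert space norm of the steady-state cost. We determine how far this saving can go when the number $n$ of inputs is large. We assume the squared exponential kernel, a cost of norm at most one, and a global minimizer within distance $R$ of the initial input. We construct a randomized scheme that, with probability at least $0.9$, comes within any prescribed distance $\rho\in[0,R)$ of the $\varepsilon$-optimal inputs using at most
$$(1-\rho^2/R^2)\,n+C(R)\,\varepsilon^{-18}$$
measurements. For fixed $\varepsilon$ and $R$, it tolerates measurement errors that are polynomially small in $n$. Dimension and accuracy thus contribute additively, even if the cost has local minima. The coefficient of $n$ is optimal as $\varepsilon\to0$, already for exact measurements of a single shifted kernel. For the full class of costs and small $\varepsilon$, we also show that the additive term cannot be reduced below order $\varepsilon^{-2}$, and that neither deterministic nor non-adaptive schemes admit an additive bound of this form.

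## 1 Introduction

Sampled-data extremum-seeking control (ESC) minimizes the unknown steady-state cost of a plant by applying constant inputs, waiting for transients to decay, and measuring the output (Teel and Popović, 2001; Khong et al., 2013). Every measurement takes time and resources. With $n$ inputs, one finite-difference gradient already requires $n+1$ or $2n$ of them, and many gradients are normally needed.

Weekers et al. (2025) reduce this effort by assuming that the cost lies in a known ball of a reproducing kernel Hilbert space (RKHS). Their controller skips the measurements of an update whenever earlier data certify a descent step. In a two-input example with the squared exponential kernel, this saves 40% of the measurements. They prove convergence but give no bound on the number of measurements, and they propose global optimization as an extension. This raises the question of how few measurements their RKHS assumption allows.

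Several lines of work bear on this question. Bull (2011) and Xu et al. (2024) study noiseless global optimization over RKHS balls in fixed dimension. Wu et al. (2023) reach a gradient norm of $\varepsilon$ with $O(n/\varepsilon^2)$ noiseless values. Kunsch (2018) shows that $O(\varepsilon^{-2}n\log n)$ random linear functionals suffice for uniform approximation in certain periodic Hilbert spaces, where deterministic methods need exponentially many. In these two upper bounds, the dimension is multiplied by a power of $1/\varepsilon$. Random embeddings avoid the dimension when the cost depends on only a few directions (Wang et al., 2016), which we do not assume. Gaps between randomized and deterministic optimization over other classes are studied by Krieg (2026) and Peng et al. (2026).

The main contribution of this work is the leading term of the optimal number of measurements for the squared exponential kernel. Suppose a minimizer lies within distance $R$ of the initial input and measurement errors are sufficiently small. Then coming within distance $\rho$ of the $\varepsilon$-optimal set with probability $0.9$ takes
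$$\big(1-\rho^2/R^2+o(1)\big)\,n$$
measurements, as $\varepsilon\to0$ and $n\varepsilon^{18}\to\infty$. In this regime, a complete global optimization costs about as much as one forward-difference gradient, or half of one central-difference update. The lower bound holds on the $n$-input version of the example cost of Weekers et al. (2025). Our scheme establishes a limit on data efficiency and is not meant for practical use: its constants are large, and it includes a search that is exponential in a power of $1/\varepsilon$.

The closest work in method is De et al. (2019), who learn low-dimensional functions up to a rotation by accessing the relevant directions only through inner products. Our first stage uses this idea, together with the sign sketches and median-of-means estimates of Alon et al. (1999) and Braverman et al. (2010). Frobenius norm bounds are used for dimension reduction by Swartworth and Woodruff (2023) for matrices and by Bakshi et al. (2024) for polynomials. Solving a small sampled problem and then extending its solution is familiar from Goldreich et al. (1998).

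The new step is the extension. We turn an implicitly known minimizer into an explicit one at the cost of one measurement per coordinate, irrespective of the accuracy. To do so, we construct a possibly distant input from which a single mean-shift step (Fukunaga and Hostetler, 1975) lands on a nearly optimal input.

Section 2 formulates the problem. Section 3 presents the scheme and Section 4 analyzes it. Section 5 gives the lower bounds, and Section 6 concludes. We use the following notation.

- $\|\cdot\|$ is the Euclidean norm of a vector, the operator norm of a matrix, or the RKHS norm of a function. The Frobenius norm is $\|\cdot\|_F$.
- $\|\theta\|_{\mathcal Y}$ is the distance from $\theta$ to the set $\mathcal Y$.
- A *sign vector* is uniformly distributed on $\{-1,1\}^n$. A *random projector of rank $m$* is the orthogonal projector onto a uniformly distributed $m$-dimensional subspace of $\mathbb R^n$.
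- Unless stated otherwise, $C,C_1,C_2,\dots$ depend only on $R$. The value of $C$ may change between occurrences.

## 2 Problem formulation

We first describe the costs and schemes under consideration, and then define the quantity to be determined.

### 2.1 Considered class of costs and schemes

Let $f:\mathbb R^n\to\mathbb R$ be the steady-state input-output map of the plant. By shifting and scaling, we take the initial input to be $0$, and the kernel length scale and the norm bound to be $1$. Let $\mathcal H$ be the RKHS of $\kappa(\theta,\theta')=\exp(-\|\theta-\theta'\|^2/2)$.

**Assumption 1.** The map $f$ belongs to $\mathcal H$, satisfies $\|f\|\le1$, and has a global minimizer $\theta^*$ with $\|\theta^*\|\le R$, where $R>0$ is known.

**Definition 2.** A *scheme with $N$ measurements* successively applies at most $N$ inputs $\tilde\theta_i\in\mathbb R^n$, observes outputs satisfying
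$$|\tilde y_i-f(\tilde\theta_i)|\le\bar\delta,\tag{1}$$
and returns $\hat\theta\in\mathbb R^n$. Its choices are measurable functions of earlier outputs and of internal random numbers. The error in (1) may depend on $f$ and on all inputs applied so far. A scheme is *deterministic* if it uses no random numbers, and *non-adaptive* if its inputs do not depend on the outputs.

**Remark 3.** Condition (1) and the norm bound are Assumptions 7 and 8 of Weekers et al. (2025). As they note in their Remark 9, any $\bar\delta>0$ can be obtained by waiting long enough. They also assume that all stationary points of $f$ are global minimizers (their Assumption 2(iii)). Our scheme does not need this.

### 2.2 Measurement complexity

Let $f^*=f(\theta^*)$, $V=f-f^*$ and $\mathcal C_\varepsilon=\{\theta:V(\theta)\le\varepsilon\}$. Throughout, $\varepsilon\in(0,1/2]$ and $\rho\in[0,R)$.

We call a scheme *successful* if, for every $f$ satisfying Assumption 1 and all errors satisfying (1),
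$$\Pr\big(\|\hat\theta\|_{\mathcal C_\varepsilon}\le\rho\big)\ge0.9.$$
For $\rho=0$, this asks for $f(\hat\theta)\le f^*+\varepsilon$. Let $N^*(n,\varepsilon,\rho)$ be the smallest number of measurements of a scheme that is successful for some $\bar\delta>0$.

## 3 Extremum seeking with a single gradient

Section 3.1 introduces the parameter update. Section 3.2 explains how to select a nearly optimal input without learning its coordinates. Section 3.3 uses this input to construct the point at which the update is performed.

### 3.1 The parameter update

Every $f\in\mathcal H$ has the representation (Steinwart et al., 2006)
$$f(\theta)=e^{-\|\theta\|^2/2}F(\theta),\qquad F(\theta)=\sum_{k\ge0}\frac{A_k[\theta,\dots,\theta]}{\sqrt{k!}},\qquad \|f\|^2=\sum_{k\ge0}\|A_k\|_F^2,\tag{2}$$
where the $A_k$ are symmetric $k$-linear forms. Conversely, every square-summable sequence of such forms defines an element of $\mathcal H$.

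If $\|f\|\le1$, the reproducing property gives $|f|\le1$, $\|\nabla f\|\le1$ and $\|\nabla^2f\|\le\sqrt3$. Hence $f(\theta+w)\le f(\theta)+\nabla f(\theta)^\top w+\|w\|^2$, which implies
$$\|\nabla f(\theta)\|\le2\sqrt{V(\theta)},\qquad \sqrt{V(\theta+w)}\le\sqrt{V(\theta)}+\|w\|.\tag{3}$$

Where $f(\theta)<0$, a gradient step with gain $1/|f(\theta)|$ is the mean-shift map
$$M(\theta):=\theta+\frac{\nabla f(\theta)}{f(\theta)}=\frac{\nabla F(\theta)}{F(\theta)}.\tag{4}$$
If $f^*<0$, then $M(\theta^*)=\theta^*$. Moreover, $M$ depends on its argument only through $G:=(F,\nabla F)$. It therefore suffices to find an input at which $G$ takes about the same value as at a minimizer, however far from that minimizer it lies.

### 3.2 Selecting a nearly optimal input implicitly

For vectors $w_i$ of norm at most $\sqrt n$, we call $A_k[w_1,\dots,w_k]$ a *probe*. A probe can be approximated from $2^k$ measurements by the mixed difference
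$$\frac{1}{h^k\sqrt{k!}}\sum_{I\subseteq\{1,\dots,k\}}(-1)^{k-|I|}F\Big(h\sum_{i\in I}w_i\Big)\tag{5}$$
with small $h>0$. The errors in (5) are treated in Appendix C.

Set $\eta=\varepsilon^{3/2}/100$ and $S=R+1$. Let $K$ be the smallest positive integer such that
$$\sum_{k>K}k^2S^{2k}/k!\le\eta^4,\tag{6}$$
and put $r=\lceil C_1/(\varepsilon\eta)^2\rceil$ and $q=2^{K+1}r$.

Draw independent sign vectors $g_{ji}$. Let $U\in\mathbb R^{n\times rK}$ have the columns
$$r^{-1/2}A_k[g_{j1},\dots,g_{j,k-1},\,\cdot\,],\qquad 1\le j\le r,\quad 1\le k\le K.\tag{7}$$
The matrix $U$ is unknown. For a given $w$, however, the entries of $U^\top w$ are scaled probes, which together cost at most $q$ measurements.

Our candidate inputs are $U\lambda$ for $\lambda\in\mathcal N$. Here $\mathcal N$ is an $(\eta/20)$-net of the ball of radius $C_1/\varepsilon$ in $\mathbb R^{rK}$. We choose it to contain $0$ and to have at most $(1+40C_1/(\varepsilon\eta))^{rK}$ elements.

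To compare candidates, draw further independent sign vectors $w_1,\dots,w_K$ and form
$$Z(\lambda)=\sum_{k=0}^K\frac{A_k[w_1,\dots,w_k]}{\sqrt{k!}}\prod_{i=1}^k w_i^\top U\lambda,\qquad Q(\lambda)=(w_1^\top U\lambda)^2.\tag{8}$$
These estimate $F(U\lambda)$ and $\|U\lambda\|^2$. One draw costs at most $(K+1)q$ measurements and provides (8) for all $\lambda$ at once.

Take $\lceil8\log(200|\mathcal N|)\rceil$ blocks of $\lceil C_2\eta^{-4}\rceil$ independent draws. Let $\hat Z$ and $\hat Q$ be the medians of the block averages, and define
$$\hat f(\lambda)=e^{-\hat Q(\lambda)/2}\hat Z(\lambda),\qquad \hat\lambda\in\arg\min\big\{\hat f(\lambda):\lambda\in\mathcal N,\ \hat Q(\lambda)\le(R+2\eta)^2\big\}.\tag{9}$$
The choice $\lambda=0$ is always feasible. The selected input is $x:=U\hat\lambda$.

### 3.3 Making the selected input explicit

Reading all coordinates of $x$ through (7) would cost up to $qn$ measurements, which multiplies the dimension by a power of $1/\varepsilon$. Instead, we read only $Px$, for a random projector $P$ of small rank $m$, and rescale it to
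$$z=\frac nm\,Px.\tag{10}$$
The norm of $z$ is about $\sqrt{n/m}\,\|x\|$, so $z$ is generally a poor input. We will show that nevertheless $G(z)\approx G(x)$. Each coordinate of $M(z)\approx x$ then costs a single measurement.

With $a=\varepsilon/(32R^2)$, we use the ranks
$$m=\min\Big\{n,\Big\lceil\frac{an}{q}+\frac{C_3q}{a\eta^4}\Big\rceil\Big\},\qquad \ell=\min\Big\{n,\Big\lceil\Big(1-\frac{\rho^2}{R^2}-2a\Big)n+8\sqrt n\Big\rceil\Big\}.\tag{11}$$

**Algorithm 1: Single-gradient extremum seeking**

1. If $\rho+\sqrt\varepsilon\ge R$, return $0$.
2. Measure the probes in (8) and compute $\hat\lambda$ from (9).
3. If $\hat f(\hat\lambda)>-\varepsilon/2$, return a centered Gaussian vector with covariance $C_4\varepsilon^{-8}I$.
4. Draw a random projector $P$ of rank $m$. Measure $U^\top e$ for each $e$ in an orthonormal basis of its range, and compute $z$ from (10).
5. Draw a random projector $\Pi$ of rank $\ell$. Measure $f(z)$, and estimate $\Pi\nabla f(z)$ by $\ell$ forward differences along an orthonormal basis of its range.
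6. Return the resulting estimate of $\Pi M(z)=\Pi z+\Pi\nabla f(z)/f(z)$, or $0$ if the measured denominator vanishes.

## 4 Analysis of the number of measurements

The first lemma describes the outcome of the selection step.

**Lemma 4.** *Suppose Assumption 1 holds and $C_1,C_2$ are sufficiently large. Suppose that errors in the probes change each $\hat Z(\lambda)$ and $\hat Q(\lambda)$ by at most $\eta^2/2$. With probability at least $0.96$, both of the following hold.*

1. *If $\hat f(\hat\lambda)>-\varepsilon/2$, then $f^*\ge-3\varepsilon/4$.*
2. *If $\hat f(\hat\lambda)\le-\varepsilon/2$, then $\|x\|\le R+3\eta$, $f(x)\le-\varepsilon/3$ and $\sqrt{V(x)}\le3\eta$.*

**Proof.** See Appendix A. ∎

The second lemma shows that of order $\sqrt n$ random coordinates of an input suffice to reproduce the value of $G$.

**Lemma 5.** *There is a constant $C$ with the following property. Let $\|f\|\le1$, $\|x\|\le S$ and $t\in(0,1]$. Let $P$ be a random projector of rank $m\ge\min\{n,C\sqrt n/t^2\}$. With probability at least $0.98$, the vector $z=(n/m)Px$ satisfies*
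$$\|G(z)-G(x)\|\le t,\qquad \|z\|^2\le2S^2n/m.$$

**Proof.** See Appendix B. ∎

Combining the two lemmas with (4) gives the upper bound.

**Theorem 6.** *For every $R>0$, the constants in Algorithm 1 can be chosen such that, for all $n\ge1$, $\varepsilon\in(0,1/2]$ and $\rho\in[0,R)$, it uses at most*
$$\Big(1-\frac{\rho^2}{R^2}\Big)n+C\varepsilon^{-18}$$
*measurements. With suitable difference steps, it is successful whenever $\bar\delta\le c\,n^{-p}$, where $c,p>0$ depend only on $\varepsilon$ and $R$.*

**Proof.** See Appendix C. ∎

## 5 Lower bounds

All bounds in this section hold for exact measurements, and hence for every $\bar\delta\ge0$. The first concerns the costs $f=-\kappa(\cdot,\theta^*)$. For $n=2$, the cost in the simulation study of Weekers et al. (2025) has this form.

**Theorem 7.** *Any scheme that is successful on the costs $f=-\kappa(\cdot,\theta^*)$ with $\|\theta^*\|=R$ has*
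$$N\ge\Big(1-\frac{(\rho+2\sqrt\varepsilon)^2}{R^2}\Big)n-2\sqrt n.$$

**Proof.** See Appendix D. ∎

These costs have a single stationary point. Theorems 6 and 7 therefore give the following.

**Corollary 8.** *Fix $0\le\rho<R$. If $\varepsilon\to0$ and $n\varepsilon^{18}\to\infty$, then*
$$\frac{N^*(n,\varepsilon,\rho)}{n}\to1-\frac{\rho^2}{R^2}.$$
*The limit is unchanged if all stationary points of $f$ are required to be global minimizers.*

In this regime, excluding local minima thus saves nothing to leading order. The next theorem shows that Theorem 6 needs randomization, adaptivity, and an additive term that is polynomial in $1/\varepsilon$.

**Theorem 9.** *Fix $0\le\rho<R$, an integer $k\ge1$ and $\chi>0$. There is $c>0$, depending only on these parameters, such that the following hold for all $\varepsilon\le c$.*

1. *Every successful deterministic scheme has $N\ge c\,n^k$.*
2. *If $n\ge\varepsilon^{-\chi}$, every successful scheme has $N\ge c\,\varepsilon^{-2}$.*
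3. *If $n\ge\varepsilon^{-\chi}$, every successful non-adaptive scheme has $N\ge c\,n\,\varepsilon^{-2}$.*

**Proof.** See Appendix E. ∎

**Remark 10.** The costs used for Theorem 9 may have several stationary points. Part 1 therefore limits deterministic *global* extensions of the controller of Weekers et al. (2025). It makes no claim under their Assumption 2(iii). For the global problem, Part 3 and Theorem 6 quantify the advantage of online operation over offline identification that motivates their approach.

## 6 Conclusion

For the squared exponential kernel, a bounded initial distance and sufficiently accurate measurements, randomized extremum seeking finds an $\varepsilon$-optimal input with $n+\mathrm{poly}(1/\varepsilon)$ measurements. For small $\varepsilon$ and $n\gg\varepsilon^{-18}$, reducing the distance to the $\varepsilon$-optimal set from $R$ to $\rho$ takes $(1-\rho^2/R^2+o(1))n$ measurements, and no scheme does better.

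The optimal exponent of the additive term lies between $2$ and $18$, and we have not determined it. Since (4) relies on the Gaussian factor in (2), the corresponding question for other kernels also remains open.

## Appendix A. Proof of Lemma 4

We first show that a good candidate exists, then that the estimates are accurate, and finally that (9) selects well.

For a sign vector $g$ and a fixed vector $y$,
$$\mathbb E[(g^\top y)g]=y,\qquad \mathbb E[(g^\top y)^2gg^\top]=\|y\|^2I+2yy^\top-2\operatorname{diag}(y_i^2)\preceq3\|y\|^2I.$$
Let $T$ be a scalar- or vector-valued $k$-linear form, and let $g_1,\dots,g_k$ be independent sign vectors. Taking tensor products shows that $X=T[g_1,\dots,g_k]\prod_i g_i^\top y$ satisfies
$$\mathbb EX=T[y,\dots,y],\qquad \mathbb E\|X\|^2\le(3\|y\|^2)^k\|T\|_F^2.\tag{A.1}$$

**Step 1.** Suppose $f^*\le-\varepsilon/4$. Then $|F(\theta^*)|\ge\varepsilon/4$, and (4) gives
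$$\theta^*=\frac1{F(\theta^*)}\sum_{k\ge1}\frac{k}{\sqrt{k!}}A_k[\theta^*,\dots,\theta^*,\,\cdot\,].\tag{A.2}$$
Define $\lambda^*\in\mathbb R^{rK}$ by
$$\lambda^*_{jk}=\frac{k}{F(\theta^*)\sqrt{r\,k!}}\prod_{i<k}g_{ji}^\top\theta^*.$$
Then $\mathbb E\|\lambda^*\|^2\le C/\varepsilon^2$. Also, $\mathbb E\|U\|_F^2\le1$ by (2) and (7).

The vector $U\lambda^*$ is an average of $r$ independent, identically distributed vectors. By (A.1), their mean is the series (A.2) truncated at $K$. By (6) and the Cauchy–Schwarz inequality, this mean lies within $4\eta^2/\varepsilon\le\eta/4$ of $\theta^*$. Their root mean square norm is at most
$$\frac4\varepsilon\sum_{k\ge1}\frac{k(\sqrt3R)^{k-1}}{\sqrt{k!}}\|A_k\|_F\le\frac C\varepsilon.$$
For large $C_1$, three applications of Markov's inequality give, with probability at least $0.97$,
$$\|U\|_F\le10,\qquad\|\lambda^*\|\le C_1/\varepsilon,\qquad\|U\lambda^*-\theta^*\|\le\eta/2.$$
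On this event, some $\lambda^\circ\in\mathcal N$ satisfies $\|U\lambda^\circ-\theta^*\|\le\eta$. By (3), $V(U\lambda^\circ)\le\eta^2$.

**Step 2.** Now let $f^*$ be arbitrary. Condition on $U$, and write $y=U\lambda$. With exact probes, $\mathbb EQ=\|y\|^2$ and $\mathbb EQ^2\le3\|y\|^4$. If $\|y\|\le S$, then (6) and (A.1) give $|\mathbb EZ-F(y)|\le\eta^2$ and $\mathbb EZ^2\le e^{3S^2}$.

For large $C_2$, Chebyshev's inequality shows that a block average of $Q$ lies within $\eta^2\|y\|^2/(2S^2)$ of its mean with probability at least $3/4$. If $\|y\|\le S$, the same holds for $Z$ with tolerance $\eta^2/2$. By Hoeffding's inequality, the median of $J$ blocks violates its tolerance with probability at most $e^{-J/8}$.

Take a union bound over $\mathcal N$ and add the probe errors. With probability at least $0.99$, all $\lambda\in\mathcal N$ satisfy
$$|\hat Q(\lambda)-\|y\|^2|\le\eta^2\max\{1,\|y\|^2/S^2\},\qquad |\hat Z(\lambda)-F(y)|\le2\eta^2\ \text{ if }\|y\|\le S.\tag{A.3}$$

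**Step 3.** Assume (A.3) and, if $f^*\le-\varepsilon/4$, the event of Step 1.

If $\|y\|>S$, then $\hat Q(\lambda)\ge S^2-\eta^2>(R+2\eta)^2$. Every feasible $\lambda$ in (9) therefore has $\|y\|\le S$, and (A.3) improves this to $\|y\|\le R+3\eta$. Since $\hat Q\ge0$, every feasible $\lambda$ also satisfies
$$|\hat f(\lambda)-f(y)|\le|\hat Z(\lambda)-F(y)|+|f(y)|\,\big|e^{(\|y\|^2-\hat Q(\lambda))/2}-1\big|\le3\eta^2.$$

If $f^*\le-\varepsilon/4$, then $\lambda^\circ$ is feasible, because $(R+\eta)^2+\eta^2\le(R+2\eta)^2$. In that case
$$\hat f(\hat\lambda)\le f^*+4\eta^2.\tag{A.4}$$
If $f^*<-3\varepsilon/4$, the right-hand side is below $-\varepsilon/2$. This proves Part 1.

If $\hat f(\hat\lambda)\le-\varepsilon/2$, then $f(x)\le-\varepsilon/2+3\eta^2\le-\varepsilon/3$. Hence (A.4) applies and gives $V(x)\le7\eta^2$. This proves Part 2. ∎

## Appendix B. Proof of Lemma 5

We use three standard facts, here and in the later appendices.

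First, if $P$ is a random projector of rank $m$ and $e$ is a unit vector, then $\|Pe\|^2$ has a beta distribution with
$$\mathbb E\|Pe\|^2=\frac mn,\qquad\operatorname{Var}\|Pe\|^2=\frac{2m(n-m)}{n^2(n+2)}\le\min\Big\{\frac{2m}{n^2},\frac1{2n}\Big\}.\tag{B.1}$$
Second, if $u$ is uniform on the unit sphere of $\mathbb R^d$, the even moments of $u_1$ are at most those of a centered Gaussian variable of variance $1/d$. Thus
$$\mathbb Eu_1^{2j}\le(j/d)^j,\qquad\mathbb Ee^{su_1}\le e^{s^2/(2d)}.\tag{B.2}$$
Third, let $\psi,\psi'$ be independent copies of a bounded random element of a Hilbert space. For fixed $g$, the Cauchy–Schwarz inequality gives
$$\mathbb E\langle g,\psi\rangle^2=\langle g\otimes g,\mathbb E\,\psi\otimes\psi\rangle\le\|g\|^2\big(\mathbb E\langle\psi,\psi'\rangle^2\big)^{1/2}.\tag{B.3}$$

The lemma is trivial if $m=n$ or $x=0$. We may thus assume $x\ne0$ and $C\sqrt n/t^2\le m<n$ with $C$ large.

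**Step 1.** Write $z=\beta x+w$, where $w\perp x$ and $\beta=(n/m)\|Px\|^2/\|x\|^2$. By (B.1), with probability at least $0.99$,
$$|\beta-1|\le15/\sqrt m\le1.$$
Condition on such a value of $\beta$. Then
$$\|w\|^2\le\|z\|^2=(n/m)\beta\|x\|^2\le2S^2n/m.$$
By invariance under orthogonal maps that fix $x$, the vector $w$ is uniform on a sphere in $x^\perp$.

**Step 2.** Let $\mathcal H'$ be the RKHS of $\kappa'(\theta,\theta')=e^{2\theta^\top\theta'}$. In this space, $\sum_kB_k[\theta,\dots,\theta]/\sqrt{k!}$, with $B_k$ symmetric, has squared norm $\sum_k2^{-k}\|B_k\|_F^2$. The squared norms of the $n+1$ components of $G$ therefore sum to
$$\sum_{k\ge0}\big(2^{-k}+k\,2^{1-k}\big)\|A_k\|_F^2\le2.\tag{B.4}$$

Let $\psi=\kappa'(\cdot,\beta x+w)-\kappa'(\cdot,\beta x)$, and define $\psi'$ from an independent copy $w'$ of $w$. Since $w,w'\perp x$,
$$\langle\psi,\psi'\rangle_{\mathcal H'}=e^{2\beta^2\|x\|^2}\big(e^{2w^\top w'}-1\big).$$
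Jensen's inequality gives $\mathbb Ee^{2w^\top w'}\ge1$. By (B.2), and because $n/m^2$ is small,
$$\mathbb E\big(e^{2w^\top w'}-1\big)^2\le\mathbb Ee^{4w^\top w'}-1\le e^{8\|w\|^4/(n-1)}-1\le\frac{128S^4n}{m^2}.$$
Applying (B.3) to each component of $G$ and using (B.4) yields
$$\mathbb E\|G(z)-G(\beta x)\|^2\le C'\sqrt n/m,$$
where $C'$ depends only on $R$. For large $C$, Markov's inequality gives $\|G(z)-G(\beta x)\|\le t/2$ with conditional probability at least $0.99$.

**Step 3.** The bounds on $f$, $\nabla f$ and $\nabla^2f$ make $G$ Lipschitz on the ball of radius $2S$, with a constant depending only on $R$. Since $\|\beta x-x\|\le15S/\sqrt m$, we have $\|G(\beta x)-G(x)\|\le t/2$ for large $C$. ∎

## Appendix C. Proof of Theorem 6

By (3), the ball of radius $\sqrt\varepsilon$ around $\theta^*$ lies in $\mathcal C_\varepsilon$, so Line 1 is correct. Assume from now on that $\rho+\sqrt\varepsilon<R$. Then $a<1$ and $1-\rho^2/R^2-2a>0$.

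In Steps 1–3, we assume that the hypothesis of Lemma 4 on probe errors holds, and that Line 6 computes $\Pi M(z)$ to within $\sqrt\varepsilon/4$. Here $z$ denotes the exact vector (10). Step 4 justifies both assumptions, and Step 5 counts the measurements. We work on the event of Lemma 4.

**Step 1.** Suppose the algorithm stops in Line 3. Then $f^*\ge-3\varepsilon/4$. Applying (B.3) to $\psi=\kappa(\cdot,\hat\theta)$ gives
$$\mathbb Ef(\hat\theta)^2\le(1+4C_4\varepsilon^{-8})^{-n/4}\le(4C_4)^{-1/4}\varepsilon^2.$$
For large $C_4$, we have $f(\hat\theta)\le\varepsilon/4$ with probability at least $0.99$. In that case $\hat\theta\in\mathcal C_\varepsilon$.

**Step 2.** Otherwise, Part 2 of Lemma 4 applies. By (3) and (4),
$$\|M(x)-x\|\le18\eta/\varepsilon,$$
and in particular $\|M(x)\|\le S+1$.

The projector $P$ is drawn after $x$ is determined, so it is independent of $x$. By (11) and the inequality of arithmetic and geometric means, $m\ge\min\{n,2\sqrt{C_3n}/\eta^2\}$. For large $C_3$, Lemma 5 thus applies with $t=\eta/(S+2)$.

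On the event of that lemma, $F(z)\le-\varepsilon/3+\eta\le-\varepsilon/4$. The identity
$$M(z)-M(x)=\frac{\nabla F(z)-\nabla F(x)-M(x)\big(F(z)-F(x)\big)}{F(z)}$$
then gives $\|M(z)-M(x)\|\le4\eta/\varepsilon$. Since $3\eta+22\eta/\varepsilon\le\sqrt\varepsilon/4$, Lemma 4 and (3) imply
$$\sqrt{V(M(z))}\le\sqrt\varepsilon/4,\qquad\|M(z)\|\le R+\sqrt\varepsilon/4.\tag{C.1}$$

**Step 3.** The projector $\Pi$ is independent of $M(z)$. If $\ell<n$, then (B.1) and (11) give, with probability at least $0.99$,
$$\|(I-\Pi)M(z)\|^2\le\min\Big\{1,\frac{\rho^2+\varepsilon/16}{R^2}\Big\}\|M(z)\|^2.$$
If $\ell=n$, this holds trivially. By (C.1), it follows that $\|(I-\Pi)M(z)\|\le\rho+\sqrt\varepsilon/2$, and hence
$$\|\hat\theta-M(z)\|\le\rho+3\sqrt\varepsilon/4.$$
By (3) and (C.1), the ball of radius $3\sqrt\varepsilon/4$ around $M(z)$ lies in $\mathcal C_\varepsilon$. Therefore $\|\hat\theta\|_{\mathcal C_\varepsilon}\le\rho$. The total failure probability is less than $0.1$.

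**Step 4.** In this step, implied constants and exponents may depend on $\varepsilon$ and $R$, but not on $n$.

For $h\le1/(K\sqrt n)$, all inputs in (5) lie in the unit ball. There, (2) bounds the operator norm of $D^jF$ by $\sum_{i\ge j}i^j/\sqrt{i!}$. Expression (5) is the average of
$$D^kF\Big(h\sum_i s_iw_i\Big)[w_1,\dots,w_k]/\sqrt{k!}$$
over $s\in[0,1]^k$. Each measured probe therefore has error
$$\zeta=O\big(h\,n^{(K+1)/2}+\bar\delta h^{-K}\big).$$
Any prescribed polynomially small $\zeta$ is thus attained with polynomially small $h$ and $\bar\delta$.

Exact probes have absolute value at most $n^{K/2}$. The expressions (8) are polynomials in the probes whose degrees, numbers of terms and coefficients are $O(1)$. Averages and medians are $1$-Lipschitz in the maximum norm. A polynomially small $\zeta$ therefore ensures the hypothesis of Lemma 4. The computed version $\tilde z$ of $z$ satisfies $\|\tilde z-z\|=O(n\zeta)$.

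By (11), $n/m\le q/a$. On the event of Step 2, it follows that
$$|f(z)|\ge(\varepsilon/4)\,e^{-S^2q/a},$$
and this lower bound does not depend on $n$. Forward differences with step $h'$ recover $\Pi\nabla f(\tilde z)$ to within $\sqrt n\,(h'+2\bar\delta/h')$. Since $\nabla f$ and $\nabla^2f$ are bounded, the error in Line 6 is
$$O\big(n\zeta+\bar\delta+\sqrt n\,(h'+\bar\delta/h')\big)$$
whenever this quantity is small. Polynomially small $h$, $h'$ and $\bar\delta$ make it at most $\sqrt\varepsilon/4$.

**Step 5.** By (6), $K=o(\log(1/\varepsilon))$ as $\varepsilon\to0$. Thus $q$ and $\log|\mathcal N|$ are at most $\varepsilon^{-5-o(1)}$, and Line 2 uses at most $\varepsilon^{-16-o(1)}$ measurements.

Using $8\sqrt n\le an+16/a$, the costs of Lines 4 and 5 are bounded by
$$qm\le an+\frac{C_3q^2}{a\eta^4}+q,\qquad \ell+1\le\Big(1-\frac{\rho^2}{R^2}-a\Big)n+\frac{16}a+2.$$
The terms $an$ cancel in the sum. The remaining terms that do not involve $n$ total at most $\varepsilon^{-17-o(1)}$, which is bounded by $C\varepsilon^{-18}$ on $(0,1/2]$. ∎

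## Appendix D. Proof of Theorem 7

We use the standard reduction to linear measurements of a hidden direction (see, e.g., Peng et al., 2026).

Suppose $N$ violates the bound, so that $N<n$. Fix the random numbers of the scheme. Let $\theta^*=Ru$, with $u$ uniform on the unit sphere. Then $f(\theta)$ is a known function of $\theta$ and $u^\top\theta$.

By orthogonalizing the inputs and adding directions where necessary, we may let the scheme observe $u^\top e_1,\dots,u^\top e_N$ for adaptively chosen orthonormal vectors $e_i$. Let $u^\perp$ be the component of $u$ orthogonal to them.

By rotation invariance and induction, the observations are distributed as the first $N$ coordinates of $u$. Given the observations, $u^\perp$ is uniform on a sphere in the orthogonal complement of the $e_i$. By (B.1), with probability at least $7/8$,
$$\|u^\perp\|^2\ge1-\frac Nn-\frac2{\sqrt n}>\frac{(\rho+2\sqrt\varepsilon)^2}{R^2}.\tag{D.1}$$

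The set $\mathcal C_\varepsilon$ is a ball around $\theta^*$ of radius $\sqrt{-2\log(1-\varepsilon)}\le2\sqrt\varepsilon$. Success thus requires $\|\hat\theta-\theta^*\|\le\rho+2\sqrt\varepsilon$.

Changing the sign of $u^\perp$ preserves the observations and moves $\theta^*$ by $2R\|u^\perp\|$. Under (D.1), the scheme can succeed for at most one of the two signs. Its average success probability is therefore at most $1/2+1/8<0.9$. ∎

## Appendix E. Proof of Theorem 9

We construct a family of costs in Step 1 and hide it from deterministic schemes in Step 2. Steps 3 and 4 hide it from randomized schemes. By increasing $k$, we may assume $\chi(2k-1)\ge3$.

**Step 1.** Put $R'=(R+\rho)/2$ and $\nu=(R-\rho)/4$. For a unit vector $u$, define
$$\varphi_u(\theta)=-b\,\sin^{2k}\Big(\frac{\pi u^\top\theta}{2R'}\Big)\kappa(\theta,R'u)=e^{-\|\theta\|^2/2}\sum_{j\ge2k}\frac{\alpha_j(u^\top\theta)^j}{\sqrt{j!}}.$$
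The series is an entire function of $u^\top\theta$ of exponential type, and its coefficients do not depend on $n$ or $u$. We can therefore fix $b>0$ such that $\sum_jj\alpha_j^2\le1$.

By (2), $\|\varphi_u\|\le1$ and $|\langle\varphi_u,\varphi_{u'}\rangle|\le|u^\top u'|^{2k}$. From now on, $u$ is uniform on the unit sphere. By (B.2) and (B.3),
$$\mathbb E\langle g,\varphi_u\rangle^2\le(2k/n)^k\|g\|^2\qquad\text{for all }g\in\mathcal H.\tag{E.1}$$

Let $\gamma=b(1-e^{-\nu^2/2})/4$. Consider a cost $f$ and a number $t>0$ such that
$$\|f\|\le1,\qquad\sup_\theta|f(\theta)-t\varphi_u(\theta)|\le t\gamma,\qquad\varepsilon\le t\gamma.\tag{E.2}$$
Then $f(R'u)\le-tb+t\gamma$, while $f\ge-tb+3t\gamma$ outside the ball of radius $\nu$ around $R'u$. Hence $f$ attains its minimum in that ball, which also contains $\mathcal C_\varepsilon$. Since $R'+\nu<R$, Assumption 1 holds.

As $\rho+\nu=R'-\nu$, success on such an $f$ implies the event
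$$\mathcal E=\{\|\hat\theta-R'u\|\le R'-\nu\}.$$
This event forces $\hat\theta\ne0$ and $u^\top\hat\theta\ge\sqrt{\nu/R'}\,\|\hat\theta\|$. If $\hat\theta$ is independent of $u$, then symmetry and (B.2) give
$$\Pr(\mathcal E)\le\min\{1/2,\ e^{-n\nu/(2R')}\}.\tag{E.3}$$

**Step 2.** We use a trace argument of the kind described by Kunsch (2018, Section 2.4). Run a deterministic scheme with all outputs equal to zero. Let $\mathcal P$ be the orthogonal projector in $\mathcal H$ onto the span of the resulting functions $\kappa(\cdot,\tilde\theta_i)$.

The cost $f_u=\varphi_u-\mathcal P\varphi_u$ has norm at most one and vanishes at every applied input. The scheme therefore returns the same $\hat\theta$ for every $f_u$. Summing (E.1) over an orthonormal basis of the range of $\mathcal P$ gives
$$\mathbb E\|\mathcal P\varphi_u\|^2\le N(2k/n)^k.$$
Suppose $\varepsilon\le\gamma$ and $N\le(\gamma^2/4)(n/(2k))^k$. Then $f_u$ satisfies (E.2) with $t=1$ with probability at least $3/4$. By (E.3), the scheme fails on one of these costs. This proves Part 1.

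**Step 3.** Let $\xi$ be a centered Gaussian element of $\mathcal H$, independent of $u$, with covariance operator $\mathbb E[\varphi_u\otimes\varphi_u]/100$. Its trace is at most $1/100$, so $\Pr(\|\xi\|>1/2)\le0.04$.

Let $\Xi_j$ be the forms of $\xi$ in (2). They vanish for $j<2k$. Put $\mu_j=\max_{\|e\|=1}|\Xi_j[e,\dots,e]|$. By the Cauchy–Schwarz inequality,
$$\sup_\theta\xi(\theta)^2\le\sum_j\mu_j^2.$$
For a fixed unit vector $e$, the variable $\Xi_j[e,\dots,e]$ is centered Gaussian. By (B.2), its variance is at most $\alpha_j^2(2k/n)^{2k}$.

The operator norm of a symmetric multilinear form on a Euclidean space is attained with all arguments equal (Banach, 1938). Hence $e\mapsto\Xi_j[e,\dots,e]$ is $j\mu_j$-Lipschitz on the unit sphere. It follows that $\mu_j$ is at most twice the largest absolute value on a $1/(2j)$-net, which can be chosen with at most $(5j)^n$ points.

The usual bound on the maximum of finitely many Gaussian variables now gives
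$$\mathbb E\sup_\theta\xi(\theta)^2\le C(2k/n)^{2k}\,n\sum_j\alpha_j^2\log(5j)=O(n^{1-2k}),$$
with an implied constant depending only on $k$. If $n\ge\varepsilon^{-\chi}$, this is $O(\varepsilon^3)$.

Set $t=\varepsilon/\gamma$. For small $\varepsilon$, we have $t\le1/2$, and the cost $f=t\varphi_u+\xi$ satisfies (E.2) with probability at least $0.95$. On this random cost, a successful scheme therefore achieves
$$\Pr(\mathcal E)\ge0.85.\tag{E.4}$$

**Step 4.** Fix the random numbers of the scheme. Let $\mathbb P_u$ and $\mathbb P_0$ be the laws of the outputs for the costs $t\varphi_u+\xi$ and $\xi$, respectively.

Given the first $i-1$ outputs, the first $i$ inputs are fixed. Let $L_i$ be the linear functional such that $L_i(\xi)$ is the residual of the best linear prediction of $\xi(\tilde\theta_i)$ from the values at the earlier inputs. Under both laws, the $i$-th output is conditionally Gaussian with variance
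$$\sigma_i^2=\mathbb E_{u'}L_i(\varphi_{u'})^2/100,$$
where $u'$ is an independent uniform unit vector. The two conditional means differ by $tL_i(\varphi_u)$. If $\sigma_i=0$, this difference vanishes for every $u$ by continuity.

The chain rule for relative entropy gives
$$\mathbb E_u\,\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_u)=\mathbb E_0\sum_{i:\,\sigma_i>0}\frac{t^2\,\mathbb E_uL_i(\varphi_u)^2}{2\sigma_i^2}\le50t^2N.\tag{E.5}$$
Under $\mathbb P_0$, the returned input is independent of $u$. Averaging over the random numbers and using Pinsker's inequality, (E.3) and (E.4), we obtain
$$0.85\le1/2+5t\sqrt N.$$
Since $t=\varepsilon/\gamma$, this proves Part 2.

For a non-adaptive scheme, $L_i$ and $\sigma_i$ do not depend on the outputs. The bound (E.5) then also holds with $\mathbb P_0$ and $\mathbb P_u$ interchanged. Applying the data-processing inequality to the indicator of $\mathcal E$, and using (E.3) and (E.4), gives
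$$50t^2N\ge0.85\,\frac{n\nu}{2R'}-\log2.$$
For $n\ge\varepsilon^{-\chi}$ and small $\varepsilon$, the right-hand side is at least a positive constant times $n$. This proves Part 3. ∎
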